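\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Detecting Binding Weight Constraints in High Dimensions:\\ Minimax Rates up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies whether data can reveal that a system of inequality weight constraints binds in a tracking error portfolio. Returns are independent and normal, with unrestricted mean and a known, arbitrary covariance matrix. For every system of linearly independent constraints, we show that the smallest cost detectable from $T$ observations has order $d/T$, up to logarithmic factors in the number of constraints and their condition number. Here $d$ is the expected number of constraints that bind in the sample when all of them hold with equality in the population. The classical likelihood ratio test attains this rate, so no other test improves on it by more than these factors. For linearly dependent constraints the same holds at least favorable weight limits. We extend the upper bound to an unknown covariance matrix when there are at most $T/2$ assets and the information ratio is bounded, and to any number of normal moment inequalities when $T$ exceeds a multiple of $d$. Neither the logarithms nor the dependence on conditioning can be removed entirely.
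\end{abstract}

\section{Introduction}

An active fund usually has a tracking error (TE) target and a long list of weight limits. The list may contain a floor and a cap for each asset, together with limits on industries and countries. Portfolios with TE constraints were studied by Roll (1992) and Jorion (2003), and weight constraints were added by Bajeux-Besnainou et al.\ (2011).

Caner and Fan (2024) estimate such portfolios when the number of assets $p$ may exceed the time span $T$. Their Theorem 3 uses the data to decide whether an inequality constraint binds. It covers one constraint, which must be satisfied or violated by a margin. They point out that the method does not cover a short-sale constraint on each asset, and they obtain the same rate of convergence for every type of restriction that they consider.

With many constraints, sampling error makes some of them bind in the estimated portfolio even when none binds in the population. We therefore ask: ``\emph{How costly must a given system of constraints be before $T$ observations can show that it binds?}''

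The answer depends on one number $d$, which can be computed by simulation from the constraints and the covariance matrix. It is the mean of the chi-bar-square distribution of Kud\^o (1963), Perlman (1969) and Wolak (1989). For normal returns, a cost of order $d/T$ is detected by their likelihood ratio test; this half is standard. Our main result is the converse. For \emph{each} covariance matrix and \emph{each} system of linearly independent constraints, no test detects all costs of order $d/(T\ell^{21})$. Here $\ell$ is logarithmic in the number of constraints and their condition number. No sparsity or factor structure is needed. For linearly dependent constraints the converse holds for some choice of the limits.

The same problem arises in testing moment inequalities and in spanning tests with short-sale constraints (de Roon et al., 2001). Moment selection, as in Andrews and Soares (2010), raises power by discarding inequalities that appear slack. Our result shows that, for the distance used by the likelihood ratio, the worst-case gain from any such device is polylogarithmic. Chernozhukov et al.\ (2019) obtain the minimax rate for many inequalities when the alternative is measured by the largest standardized violation. The cost to an investor adds up all violations and depends on their correlations, so it requires a different analysis.

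The closest earlier result known to us is that of Blanchard et al.\ (2018). They treat the orthant in white noise, which is the case of $N$ uncorrelated constraints, and show that the squared separation is $N$ up to logarithms. Juditsky and Nemirovski (2002) prove related bounds for positivity, monotonicity and convexity of a regression function. Wei et al.\ (2019) study general cones, but their null cone must be non-oblique to the alternative cone, as a subspace is. Yang and Yuan (2026) relate Gaussian width to the regret from choosing a decision, which is a different loss.

Our proof uses priors with matching moments, following Lepski et al.\ (1999) and Cai and Low (2011). For a general system one must first find directions in which to apply them. The new step is a selection result for convex cones, Lemma \ref{la3}. It resembles the restricted invertibility theorem of Bourgain and Tzafriri (1987), but it also preserves a short positive combination of the selected vectors. We prove it by repeated best-subset regression of pure noise on the constraints.

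Section 2 sets up the model, and Section 3 gives the main theorem. Section 4 treats an unknown covariance matrix. Section 5 examines the logarithmic factors, and Section 6 concludes. The proofs of the theorems are in the Appendix.

\section{Model}

Let $y_t\in\R^p$, $t=1,\dots,T$, be excess returns with mean $\mu$ and covariance matrix $\Sigma$. Write $w_d$ for the difference between the portfolio and its benchmark. As in Caner and Fan (2024), TE enters through a given risk aversion parameter $\Xi>0$. With an $N\times p$ constraint matrix $A$ and limits $\omega\in\R^N$, the manager solves
\begin{equation}\label{prob}
\max_{w_d}\Big[\mu'w_d-\frac{\Xi}{2}w_d'\Sigma w_d\Big]\quad\text{subject to}\quad 1_p'w_d=0,\quad Aw_d\le\omega .
\end{equation}
The \emph{cost} $\Delta(\mu)$ is the increase in this maximum when $Aw_d\le\omega$ is removed. It vanishes exactly when the TE-only portfolio satisfies all the limits. We say that the constraints \emph{bind} if $\Delta(\mu)>0$.

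The \emph{critical cost} $\Delta^*$ is the infimum of the numbers $\delta>0$ for which some test, possibly randomized, satisfies
\begin{equation}\label{risk}
\sup_{\Delta(\mu)=0}P_\mu(\text{reject})+\sup_{\Delta(\mu)\ge\delta}P_\mu(\text{accept})\le\tfrac12 .
\end{equation}

\subsection{Assumptions}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Pi_{\cC}$ for the projection onto a closed convex set $\cC$, and $G$ for a standard normal vector. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

\begin{assum}\label{as1}
(i). The $y_t$ are independent $N(\mu,\Sigma)$, with $\mu\in\R^p$ and $\Sigma$ positive definite. (ii). $\omega\ge0$, and no row of $A$ is a multiple of $1_p'$.
\end{assum}

\begin{assum}\label{as2}
The rows of $A$ and $1_p'$ are linearly independent.
\end{assum}

Assumption \ref{as1}(ii) makes the benchmark feasible and excludes vacuous constraints. Assumption \ref{as2} is used only where it is mentioned.

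Let the columns of $U$ be a basis of $\{w:1_p'w=0\}$ with $U'\Sigma U=I$, and let $A_j'$ be row $j$ of $A$. With $\bar y$ the sample mean, define
\[
x=\sqrt T\,U'\mu,\qquad Z=\sqrt T\,U'\bar y,\qquad a_j=\frac{U'A_j}{\|U'A_j\|},\qquad b_j=\frac{\Xi\sqrt T\,\omega_j}{\|U'A_j\|}.
\]
Completing the square in (\ref{prob}) gives
\begin{equation}\label{canon}
Z=x+G,\qquad 2\Xi T\Delta(\mu)=\dist^2(x,\cK),\qquad \cK=\{v:a_j'v\le b_j,\ j\le N\}.
\end{equation}
The largest information ratio available without weight limits is $\theta=\|x\|/\sqrt T$.

Let $\cC=\{\sum_j\lambda_ja_j:\lambda\ge0\}$, and define
\[
d=E\|\Pi_{\cC}G\|^2\in[1/2,N].
\]
This is the statistical dimension of $\cC$ (Amelunxen et al., 2014). Under Assumption \ref{as2}, suppose that the TE-only portfolio meets every limit with equality. Then $d$ is the expected number of positive multipliers when (\ref{prob}) is solved with $\bar y$ in place of $\mu$.

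Let $V=(a_i'a_j)$ be the correlation matrix of the estimated constraint values. Let $\Gamma$ be the largest value of $\|V_{JJ}^{-1}\|$ over the nonsingular principal submatrices $V_{JJ}$, and put
\[
\ell=\ln(8N\Gamma)\ge2 .
\]
Under Assumption \ref{as2}, $\Gamma=\|V^{-1}\|$. Neither $d$ nor $\ell$ depends on $\omega$.

\section{TE with Many Inequality Constraints}

Let $q_\alpha$ be the $1-\alpha$ quantile of $\|\Pi_{\cC}G\|^2$. The likelihood ratio test rejects when $2\Xi T\Delta(\bar y)>q_\alpha$. The following theorem holds for all $p$, $N$ and $T$.

\begin{thm}\label{t1}
Let Assumption \ref{as1} hold, with $\Sigma$ known, and let $\alpha,\beta\in(0,1)$.

(i). For every $\omega$, the likelihood ratio test has level $\alpha$. Its power is at least $1-\beta$ whenever
\[
2\Xi T\Delta(\mu)\ge\Big(\sqrt d+\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(1/\beta)}\Big)^2 .
\]

(ii). For every $A$ and $\Sigma$ there is an $\omega\ge0$ such that, for every test, the left side of (\ref{risk}) is at least $3/4$ at
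\[
\delta=\frac{c\,d}{\Xi T\ell^{21}} .
\]
This remains true if both suprema are restricted to $\theta^2\le d/T$.

(iii). If Assumption \ref{as2} also holds, then for every $\omega$,
\[
\frac{c\,d}{\Xi T\ell^{21}}\le\Delta^*\le\frac{C\,d}{\Xi T}.
\]
\end{thm}

\noindent{\bf Remarks}. 1. The lower bounds concern the given pair $(A,\Sigma)$. They are not worst cases over covariance matrices. They continue to hold when $\Sigma$ must be estimated.

2. For common mandates, $\ell=O(\ln p)$. Consider floors and caps on single assets and on the groups of two hierarchical classifications, such as industry and geography. The matrix formed by $A$ and $1_p'$ is then totally unimodular, so any independent set of its rows has smallest singular value at least $1/p$. Since also $\|A_j\|^2\le p$, we get $\Gamma\le p^3\|\Sigma\|\|\Sigma^{-1}\|$. A polynomial condition number for $\Sigma$ is therefore enough.

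3. Consider short-sale constraints on $N\le p-1$ assets. Suppose that $\Sigma$ has $K$ factors and that the error precision matrix $\Omega$ has eigenvalues bounded away from zero and infinity. Then $\Omega-UU'$ is positive semidefinite of rank at most $K+1$. Now $\sqrt d$ is at least the expected supremum of $\lambda'AUG$ over $\{\lambda\ge0:\lambda'A\Omega A'\lambda\le1\}$. Adding independent noise with covariance $A(\Omega-UU')A'$ changes this expectation by at most $\sqrt{K+1}$ and makes it of order $\sqrt N$. Hence $d\asymp N$ when $K=o(N)$. If $\ell=O(\ln p)$, detecting a fixed cost at fixed $\Xi$ requires $T$ of order $N$, up to logarithms.

4. The type of restriction affects the rate. For $N$ independent equality constraints the critical cost has order $\sqrt N/(\Xi T)$; see Baraud (2002). The short-sale constraints of Remark 3 are thus much harder to test than equalities. Other inequalities are much easier. If all entries of $V$ are at least $\varrho>0$, then $\lambda'V\lambda\ge\varrho(\sum_j\lambda_j)^2$ for $\lambda\ge0$, and $d\le C\ln(2N)/\varrho$.

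\section{Unknown Covariance Matrix}

We give two cases in which the rate is attained without knowing the covariance matrix. For the first, let
\[
\hat\Sigma=\frac1{T-p+1}\sum_{t=1}^T(y_t-\bar y)(y_t-\bar y)',
\]
and compute $\hat\Delta$ and $\hat d$ from $(\bar y,\hat\Sigma)$.

The second case concerns moment inequalities. We observe independent $X_1,\dots,X_T\sim N(g,\Lambda)$ in $\R^N$, with $\Lambda$ positive definite, and test $g\le0$. Put
\[
\rho_\Lambda(g)=\sup\{\lambda'g:\lambda\ge0,\ \lambda'\Lambda\lambda\le1\}.
\]
This is the Mahalanobis distance from $g$ to the null hypothesis. If the $X_t$ are excess returns, it is the best Sharpe ratio available without short sales, truncated at zero. The problem has the form (\ref{canon}), with $b=0$ and $a_j$ the normalized columns of $\Lambda^{1/2}$. This defines $d$ and $\ell$.

Let $Z_0=\sqrt T\bar X$, and let $Z_1,\dots,Z_{T-1}$ be orthonormal contrasts of the sample. Set $B=\lceil1/\alpha\rceil$, and let $\hat\Lambda$ be the average of $Z_tZ_t'$ over $t>B$. We reject if
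\begin{equation}\label{mc}
\rho_{\hat\Lambda}(Z_0)>\max_{1\le t\le B}\rho_{\hat\Lambda}(Z_t).
\end{equation}

\begin{thm}\label{t2}
For each $\alpha\in(0,1)$ there are constants $C_1,C_2$, depending only on $\alpha$, with the following properties.

(i). Let Assumption \ref{as1} hold, with $p\le T/2$, $T\ge C_2$ and $\theta\le1$. The test that rejects when $\Xi T\hat\Delta>C_1\hat d$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\Xi T\Delta(\mu)\ge C_2d$.

(ii). Test (\ref{mc}) has level $\alpha$ for every $N$, every $\Lambda$ and every $T\ge B+2$. Its power is at least $1-\alpha$ whenever $T\ge C_2d$ and $T\rho_\Lambda^2(g)\ge C_2d$. Conversely, even if $\Lambda$ is known, the two maximal error probabilities of any test against $T\rho_\Lambda^2(g)\ge cd/\ell^{21}$ sum to at least $3/4$.
\end{thm}

\noindent{\bf Remarks}. 1. In part (i) we have $d\le p\le T/2$. The means used in Theorem \ref{t1}(ii) therefore satisfy $\theta\le1$, and the two bounds apply to the same model.

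2. Part (ii) allows $N$ to be arbitrarily large relative to $T$, so $\hat\Lambda$ may be singular.

\section{The Logarithmic Factors}

The lower bound involves both $\ln N$ and $\ln\Gamma$. The next theorem shows that some dependence on each is necessary.

\begin{thm}\label{t3}
Let Assumptions \ref{as1} and \ref{as2} hold, with $\Sigma$ known and $N\ge3$.

(i). If the eigenvalues of $V$ lie in $[1/C_0,C_0]$, then, with constants depending only on $C_0$,
\[
d\asymp N,\qquad \Delta^*\asymp\frac{N}{\Xi T(\ln N)^3}.
\]

(ii). For every $N$ there is a system of $N$ constraints with $d\ge N/2$ and $\Delta^*\le C\sqrt N/(\Xi T)$.
\end{thm}

\noindent{\bf Remarks}. 1. For $V=I$, the lower bound in part (i) goes back to Blanchard et al.\ (2018). The upper bound applies unbiased polynomial estimation, as in Cai and Low (2011), to a Chebyshev polynomial, as in Wu and Yang (2019).

2. The systems in part (ii) are so close to singular that their inequalities behave locally like equalities. By Theorem \ref{t1}, this requires $\Gamma\ge\exp(N^{c})$ for large $N$.

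\section{Conclusion and Discussion}

For independent constraints and normal returns, the expected number of constraints that bind by chance determines the smallest detectable cost, up to logarithmic factors in $N$ and $\Gamma$. The classical test is optimal in this sense for each covariance matrix.

The results have several limits. We have not optimized the exponent 21, so the lower bound describes rates and is not a numerical guide. For dependent constraints we determine the rate only at least favorable limits. The lower bound lets expected returns vary freely, and it does not apply under exact factor pricing. Finally, when $p>T/2$, our upper bound for problem (\ref{prob}) requires a known covariance matrix.

\bigskip
\begin{center}{\bf\Large Appendix}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
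\renewcommand{\thelemma}{A.\arabic{lemma}}

Section A.1 selects a subsystem of constraints, and Section A.2 constructs the priors. Sections A.3--A.5 prove the theorems. We work with (\ref{canon}) throughout. In the lower bounds we take $\mu=\Sigma Ux/\sqrt T$, so that $Z$ is sufficient.

\section{Selecting the Constraints}

\begin{lemma}\label{la1}
Let $y,v_1,\dots,v_k$ be vectors, and let $\gamma\in\R_+^k$ and $\beta>0$. The function
\[
F(\xi)=\Big\|y-\sum_j\xi_jv_j\Big\|^2+\gamma'\xi+\beta|\supp\xi|
\]
attains its minimum on $\R_+^k$. At any minimizer, each vector $\xi_jv_j$ with $\xi_j>0$ is at distance at least $\sqrt\beta$ from the span of the other vectors $\xi_iv_i$.
\end{lemma}

{\bf Proof of Lemma \ref{la1}}. The first two terms form a nonnegative convex quadratic. It attains its minimum on each of the finitely many closed faces of the orthant, which gives existence.

At a minimizer $\xi$, the gradient of the quadratic vanishes on $\supp\xi$. Take $u$ supported there with $\|u\|_\infty=1$, and change its sign if needed so that some $u_i=-1$. The vector with entries $\xi_j(1+u_j)$ is nonnegative and has smaller support. Moving to it raises the quadratic by exactly $\|\sum_ju_j\xi_jv_j\|^2$, which must therefore be at least $\beta$. By homogeneity, $\|\sum_ju_j\xi_jv_j\|\ge\sqrt\beta\,\|u\|_\infty$ for every $u$ supported on $\supp\xi$. {\bf Q.E.D.}

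\medskip
Let $J$ be a nonempty set of constraints, let $\lambda\in(0,\infty)^J$, and put $v_j=\lambda_ja_j$. We call $(J,\lambda)$ \emph{$R$-regular} if
\begin{equation}\label{reg}
\dist\big(v_j,\spn\{v_i:i\in J,\ i\ne j\}\big)\ge1\quad(j\in J),\qquad
\Big\|\sum_{j\in J}v_j\Big\|^2\le R|J|.
\end{equation}

\begin{lemma}\label{la2}
If $d\ge C$, there is a $128\ell$-regular pair with $d/(32\ell)\le|J|\le32d$.
\end{lemma}

{\bf Proof of Lemma \ref{la2}}. Let $M$ be the dimension of the face of $\cC$ that contains $\Pi_{\cC}G$ in its relative interior. Almost surely, $M$ is the divergence of $\Pi_{\cC}$ at $G$. Stein's identity gives $EM=E[G'\Pi_{\cC}G]=d$, as in Meyer and Woodroofe (2000). By Carath\'eodory's theorem, $\Pi_{\cC}G$ is a positive combination of at most $M$ of the $a_j$.

Let $P_J$ be the projection onto $\spn\{a_j:j\in J\}$. Each of the following events has probability at least $3/4$:
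\[
M\le4d;\qquad d/2\le\|\Pi_{\cC}G\|^2\le2d;\qquad \|P_JG\|^2\le8\ell|J|\ \text{ for all }J.
\]
The first follows from Markov's inequality. The second holds because the 1-Lipschitz function $\|\Pi_{\cC}G\|$ has variance at most one. For the third, use $P(\chi^2_k>8\ell k)\le2^{k/2}e^{-2\ell k}$ and sum over the at most $N^k$ sets of each size $k$.

Fix $G$ in all three events. Apply Lemma \ref{la1} to the $a_j$, with $y=G$, $\gamma=0$ and $\beta=1/16$. If the minimizer $\xi$ has support $J$, then $\sum_j\xi_ja_j=P_JG\in\cC$. Comparing $\xi$ with the sparse representation of $\Pi_{\cC}G$ gives
\[
\frac d4+\frac{|J|}{16}\le\|P_JG\|^2\le\min\{2d,\ 8\ell|J|\}.
\]
This yields both bounds on $|J|$, and $\lambda=4\xi$ satisfies (\ref{reg}) with $R=128\ell$. {\bf Q.E.D.}

\medskip
We also need many directions in which the positive combination can be perturbed without becoming long. Define
\begin{equation}\label{par}
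\phi=\frac1{50\ell},\qquad \varepsilon=\frac{\phi^3}{4000},\qquad R=\frac{100}{\varepsilon},\qquad s=\frac{\sqrt\varepsilon}{100},\qquad Q=\frac{3\sqrt\ell}{s}.
\end{equation}

\begin{lemma}\label{la3}
If $d\ge C$, there is an $R$-regular pair $(J,\lambda)$ whose size $k=|J|$ satisfies $d/(64\ell)\le k\le32d$, and for which the matrix $H$ with columns $v_j$ has at least $\varepsilon k$ singular values not exceeding $Q$.
\end{lemma}

{\bf Proof of Lemma \ref{la3}}. Step 1. Suppose that an $R$-regular pair $(J,\lambda)$ of size $k$ has fewer than $\varepsilon k$ such singular values. We construct an $R$-regular pair $(\tilde J,\tilde\lambda)$ with
\begin{equation}\label{step}
\tilde J\subset J,\qquad |\tilde J|\ge(1-\phi)k,\qquad \|\tilde\lambda\|_1\le\|\lambda\|_1/e .
\end{equation}

Let $G$ be standard normal in the range of $H$. Write $G=G_0+H\zeta$, where $G_0$ is the projection of $G$ onto the left singular vectors with singular values at most $Q$. Then $\zeta$ is centered normal with covariance at most $Q^{-2}I$. Put $y=G+sH1_k$ and $h=\lceil\phi k\rceil$. Consider the events
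\begin{gather}
\|G_0\|^2\le10\varepsilon k,\qquad\|\zeta\|_\infty\le s,\qquad\|G\|\le2\sqrt k,\label{ev1}\\
\dist^2\big(y,\spn\{v_j:j\in I\}\big)>12\varepsilon k\quad\text{for all }I\subset J\text{ with }|I|=k-h.\label{ev2}
\end{gather}
The events in (\ref{ev1}) fail with probabilities at most $1/10$, $2Ne^{-9\ell/2}$ and $1/4$. Each squared distance in (\ref{ev2}) is noncentral $\chi^2_h$, and so is stochastically larger than $\chi^2_h$. Since $P(\chi_h^2\le uh)\le(eu)^{h/2}$, event (\ref{ev2}) fails with probability at most
\[
(e/\phi)^h(12e\varepsilon/\phi)^{h/2}=(12e^3/4000)^{h/2}\le1/4.
\]
We can therefore fix $G$ in all four events.

Apply Lemma \ref{la1} to $y$ and the $v_j$, with
\[
\beta=\varepsilon,\qquad\gamma_j=\frac{\varepsilon k\lambda_j}{2s\|\lambda\|_1}.
\]
The vector $s1_k+\zeta$ lies in $[0,2s]^k$ and has residual $G_0$, so its value of $F$ is at most $12\varepsilon k$. Hence the minimizer $\xi$ satisfies
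\[
\|y-H\xi\|^2\le12\varepsilon k,\qquad\sum_j\xi_j\lambda_j\le24s\|\lambda\|_1 .
\]
Let $\tilde J=\supp\xi$ and $\tilde\lambda_j=\xi_j\lambda_j/\sqrt\varepsilon$. By (\ref{ev2}), $|\tilde J|\ge k-h+1\ge(1-\phi)k$. Also $\|\tilde\lambda\|_1\le0.24\|\lambda\|_1$, which proves (\ref{step}).

Lemma \ref{la1} gives the first condition in (\ref{reg}). For the second,
\[
\|H\xi\|\le2\sqrt k+s\sqrt{Rk}+\sqrt{12\varepsilon k}\le3\sqrt k,
\]
so $\|\sum_j\tilde\lambda_ja_j\|^2\le9k/\varepsilon\le R|\tilde J|$.

Step 2. In any $R$-regular pair the $a_j$ are linearly independent and $\lambda_j\ge1$. The definition of $\Gamma$ gives
\[
1\le\|\lambda\|_1\le\sqrt{|J|\Gamma}\,\Big\|\sum_j\lambda_ja_j\Big\|\le N\sqrt{\Gamma R}\le e^{8\ell}.
\]
Start from the pair of Lemma \ref{la2}, which is $R$-regular because $R\ge128\ell$. By (\ref{step}), Step 1 can be repeated at most $8\ell$ times. These repetitions retain a fraction at least $1-8\ell\phi\ge1/2$ of the constraints. The last pair has the required properties. {\bf Q.E.D.}

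\section{Priors with Matching Moments}

We use Markov's polynomial inequality. If a polynomial of degree at most $D$ is bounded by one on an interval of length $L$, then its $i$th derivative is bounded there by $(2D^2/L)^i$. The division by the variable in the next proof is a device of Wu and Yang (2016).

\begin{lemma}\label{la4}
Let $D\ge2$ be an integer, let $0<\eta\le1/2$, and put $L=1+4D^2/\eta$. There are laws $\nu_0,\nu_1$ on $[-L,L]$ with the same first $D$ moments, mean zero and variance at most $L\eta$, such that
\[
z\le\eta\ \text{ almost surely under }\nu_0,\qquad E|z|\ge2/3\ \text{ under }\nu_1.
\]
\end{lemma}

{\bf Proof of Lemma \ref{la4}}. Let $f$ have degree less than $D$, with $|f|\le1$ on $[1,L]$. Markov's inequality and Taylor's formula at $1$ give $|f(1)-f(-1)|\le e^\eta-1\le2\eta$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\pi=\pi_+-\pi_-$ on $[1,L]$, of total variation at most $\eta$, with
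\[
\tfrac12[f(1)-f(-1)]=\int f\,d\pi
\]
for every polynomial of degree less than $D$. Taking $f(u)=u^{i-1}$ shows that the measures
\[
u^{-1}\pi_+(du)\qquad\text{and}\qquad\tfrac12(\delta_{-1}+\delta_1)+u^{-1}\pi_-(du)
\]
have equal moments of orders $1,\dots,D$. Both have mass at most $3/2$. Multiply them by $2/3$, and add atoms at zero to obtain probability measures.

Their common mean $\bar u$ lies in $[0,\eta]$, and their common second moment is at most $L\eta$. Let $\nu_0,\nu_1$ be the corresponding laws of $z=\bar u-u$. Under $\nu_0$ we have $z\le\eta$. Under $\nu_1$ we have $P(z\ge1)\ge1/3$, so $E|z|=2Ez_+\ge2/3$. {\bf Q.E.D.}

\begin{lemma}\label{la5}
Let $\nu_0,\nu_1$ be laws on $[-L,L]$ with the same first $D$ moments. Let $u_1,\dots,u_k$ be any vectors with $L^2\|u_j\|^2\le D/10$. The two laws of $\sum_jz_ju_j+G$, with the $z_j$ drawn independently from $\nu_0$ or from $\nu_1$, are within total variation distance $ke^{-D/2}$.
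\end{lemma}

{\bf Proof of Lemma \ref{la5}}. Change the law of one $z_j$ at a time. Adding an independent vector does not increase total variation. Each change therefore costs at most the distance between the two laws of $z\|u_j\|+N(0,1)$. Expand their densities in Hermite polynomials relative to the standard normal density. The first $D$ coefficients agree, so the Cauchy--Schwarz inequality bounds this distance by
\[
\Big(\sum_{i>D}\frac{(D/10)^i}{i!}\Big)^{1/2}\le\Big(\sum_{i>D}(e/10)^i\Big)^{1/2}\le e^{-D/2}.
\]
{\bf Q.E.D.}

\section{Proof of Theorem \ref{t1}}

{\bf Proof of Theorem \ref{t1}(i)}. The polar cone $\cC^\circ$ satisfies $\cK+\cC^\circ\subset\cK$ and $\dist(v,\cC^\circ)=\|\Pi_{\cC}v\|$. Hence, for all $x$ and $v$,
\begin{equation}\label{polar}
\dist(x+v,\cK)\le\dist(x,\cK)+\|\Pi_{\cC}v\|.
\end{equation}
Taking $x\in\cK$ and $v=G$ proves the level. Gaussian concentration gives $\sqrt{q_\alpha}\le\sqrt d+\sqrt{2\ln(1/\alpha)}$.

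If $x\notin\cK$, let $n$ be the unit vector along $x-\Pi_{\cK}x$. The supporting hyperplane at $\Pi_{\cK}x$ gives $\dist(x+G,\cK)\ge\dist(x,\cK)+n'G$. The normal tail bound proves the claim on power. {\bf Q.E.D.}

\medskip
{\bf Proof of Theorem \ref{t1}(ii)}. Let $C_*$ be a large universal constant. Suppose first that $d\le C_*\ell^{19}$. Take $b=0$ and compare $x=0$ with $x=a_1/10$. The second point is at distance $1/10$ from $\cK$, both points satisfy $\|x\|^2\le d$, and the laws of $Z$ are within total variation $0.04$. This proves the claim for small $c$.

Now let $d>C_*\ell^{19}$, and take $J,\lambda,k,H$ from Lemma \ref{la3}.

Step 1: the priors. Let $u_j$, $j\in J$, be the basis of the range of $H$ that is dual to the $v_j$. Thus $u_i'v_j$ is one if $i=j$ and zero otherwise. By (\ref{reg}), $\|u_j\|\le1$. Put
\[
D=\lceil4\ell\rceil,\qquad\eta=\frac{\varepsilon}{18\sqrt\ell},\qquad L=1+\frac{4D^2}{\eta},\qquad\tau=\frac{\sqrt{D/10}}{L}.
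\]
Then $\eta\asymp\ell^{-7/2}$, $L\asymp\ell^{11/2}$ and $\tau\asymp\ell^{-5}$. Under prior $i\in\{0,1\}$, let
\[
x=\tau\sum_{j\in J}z_ju_j,
\]
with independent $z_j$ drawn from the law $\nu_i$ of Lemma \ref{la4}. Lemma \ref{la5} shows that the two marginal laws of $Z$ are within total variation $Ne^{-2\ell}\le1/64$.

Under either prior, $E\|x\|^2\le\tau^2L\eta k\le\eta^2d$. Hence $P(\|x\|^2>d)\le\eta^2$.

Step 2: the first prior satisfies the constraints. Choose the limits
\[
b_j=\tau\eta/\lambda_j\quad(j\in J),\qquad b_j=\sqrt d\quad(j\notin J).
\]
Under prior 0, $v_j'x=\tau z_j\le\tau\eta$ for $j\in J$. Thus $x\in\cK$ whenever $\|x\|^2\le d$.

Step 3: the second prior is far from $\cK$. Let $\Psi$ be the projection in $\R^k$ onto the right singular vectors of $H$ with singular values at most $Q$. Its trace is at least $\varepsilon k$. Under prior 1, define
\[
\sigma_j=\operatorname{sign}(z_j)-E\operatorname{sign}(z_j),\qquad\xi=1_k+\frac{\Psi\sigma}{3\sqrt\ell}.
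\]
The rows of $\Psi$ have norm at most one. By Hoeffding's inequality, $\xi\in[0,2]^k$ except with probability $2Ne^{-9\ell/2}<0.01$. Also,
\[
E[\xi'z]=\frac{\operatorname{tr}(\Psi)\,E|z_1|}{3\sqrt\ell}\ge4\eta k .
\]
The pairs $(\sigma_j,z_j)$ are independent and centered. It follows that $\operatorname{Var}(1_k'z)\le L^2k$ and $\operatorname{Var}(\sigma'\Psi z)\le CL^2\operatorname{tr}(\Psi^2)\le CL^2k$. Since $L^2/\eta^2\asymp\ell^{18}$ and $k\ge C_*\ell^{18}/64$, Chebyshev's inequality gives $\xi'z\ge3\eta k$ except with probability $0.01$.

On these two events, every $v\in\cK$ satisfies
\[
(H\xi)'(x-v)\ge\tau\xi'z-\tau\eta\sum_j\xi_j\ge\tau\eta k .
\]
By (\ref{reg}), (\ref{par}) and $\|\sigma\|\le2\sqrt k$,
\[
\|H\xi\|\le\sqrt{Rk}+\frac{2Q\sqrt k}{3\sqrt\ell}=210\sqrt{k/\varepsilon}.
\]
Therefore
\[
\dist^2(x,\cK)\ge c\,\tau^2\eta^2\varepsilon k\ge\frac{c\,k}{\ell^{20}}\ge\frac{c\,d}{\ell^{21}}.
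\]

Step 4. For any test, the two maximal error probabilities over $\|x\|^2\le d$ sum to at least
\[
1-\tfrac1{64}-2\eta^2-0.02>\tfrac34 .
\]
Equation (\ref{canon}) converts the distance bound into the stated cost. {\bf Q.E.D.}

\medskip
{\bf Proof of Theorem \ref{t1}(iii)}. The upper bound follows from part (i), with $\alpha=\beta=1/4$ and $d\ge1/2$. Under Assumption \ref{as2} the $a_j$ are independent, so changing $b$ only translates $\cK$. The critical cost is then the same for every $\omega$, and part (ii) gives the lower bound. {\bf Q.E.D.}

\section{Proof of Theorem \ref{t2}}

We use two consequences of Jensen's inequality. First, the function $v\mapsto\|\Pi_{\cC}v\|$ is sublinear. If $\zeta$ is centered normal with covariance at most $r^2I$, then
\begin{equation}\label{j1}
E\|\Pi_{\cC}\zeta\|\le r\sqrt d .
\end{equation}
Second, $d=E\rho^2_\Lambda(\zeta)$ with $\Lambda=AUU'A'$ and $\zeta\sim N(0,\Lambda)$. Writing this as $d(\Lambda)$, we have
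\begin{equation}\label{j2}
c_1\Lambda\preceq\tilde\Lambda\preceq c_2\Lambda\quad\Longrightarrow\quad (c_1/c_2)\,d(\Lambda)\le d(\tilde\Lambda)\le(c_2/c_1)\,d(\Lambda).
\end{equation}

{\bf Proof of Theorem \ref{t2}(i)}. All stochastic orders below are uniform over the stated model. Let $W=U'\hat\Sigma U$ and $\hat x=W^{-1}Z$. Then
\[
2\Xi T\hat\Delta=\min_{v\in\cK}(\hat x-v)'W(\hat x-v).
\]
Since $p\le T/2$, the eigenvalues of $W$ lie in $[c,C]$ with probability approaching one as $T\to\infty$. On this event, $\Xi T\hat\Delta\asymp\dist^2(\hat x,\cK)$, and $\hat d\asymp d$ by (\ref{j2}).

Rotate the coordinates so that $x=\|x\|e_1$. The matrix $M=(T-p+1)W$ is standard Wishart, of dimension $p-1$ and with $T-1$ degrees of freedom. The partitioned Wishart formula (Muirhead, 1982, Theorem 3.2.10) gives $W^{-1}e_1=r(1,-\zeta')'$. Here $(T-p+1)/r\sim\chi^2_{T-p+1}$, and $\zeta$ is $N(0,M_{22}^{-1})$ given $M_{22}$. Consequently,
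\[
\hat x-x=W^{-1}G+(r-1)x-r\|x\|(0,\zeta')' .
\]
As $\|x\|\le\sqrt T$, the middle term has norm $O_p(1)$. The vectors $W^{-1}G$ and $\|x\|\zeta$ are conditionally centered normal, with covariance matrices of norm $O_p(1)$. By (\ref{j1}), $\|\Pi_{\cC}(\pm(\hat x-x))\|=O_p(\sqrt d)$. Using (\ref{polar}) in both directions gives
\[
|\dist(\hat x,\cK)-\dist(x,\cK)|=O_p(\sqrt d).
\]
Choose $C_1$ large, and then $C_2$ large. {\bf Q.E.D.}

\medskip
{\bf Proof of Theorem \ref{t2}(ii)}. If $g\le0$, then $\rho_{\hat\Lambda}(Z_0)\le\rho_{\hat\Lambda}(Z_0-\sqrt Tg)$. The vectors $Z_0-\sqrt Tg,Z_1,\dots,Z_B$ are independent and identically distributed, and are independent of $\hat\Lambda$. The rejection probability is thus at most $1/(B+1)$, also when some statistics are infinite.

For power, we use the following bound of Gordon (1988). If $M$ is an $n\times N$ standard normal matrix and $S$ is a subset of the unit sphere, then, with probability at least $1-2e^{-u^2/2}$,
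\[
\sup_{v\in S}\big|\|Mv\|-\sqrt n\big|\le E\sup_{v\in S}G'v+u+1 .
\]
Apply it to the unit vectors of $\cC$, with $n=T-1-B$. For $T\ge C_2d$, we obtain $\rho_\Lambda/2\le\rho_{\hat\Lambda}\le2\rho_\Lambda$ with probability at least $1-\alpha/3$. As in the proof of Theorem \ref{t1}(i), each of the bounds
\[
\rho_\Lambda(Z_0)\ge\sqrt T\rho_\Lambda(g)-\sqrt{2\ln(3/\alpha)},\qquad
\max_{1\le t\le B}\rho_\Lambda(Z_t)\le\sqrt d+\sqrt{2\ln(3B/\alpha)}
\]
holds with probability at least $1-\alpha/3$. For large $C_2$, these events imply (\ref{mc}).

The converse follows from the proofs of Theorem \ref{t1}(ii) and (iii), which use only (\ref{canon}). {\bf Q.E.D.}

\section{Proof of Theorem \ref{t3}}

{\bf Proof of Theorem \ref{t3}(i)}. Since $d(I)=N/2$, (\ref{j2}) gives $d\asymp N$. Theorem \ref{t1} covers bounded $N$, so let $N$ be large. Put $g_j=a_j'x-b_j$ and $Y_j=a_j'Z-b_j$. Then $Y\sim N(g,V)$ and $\dist^2(x,\cK)\asymp\|g_+\|^2$.

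Step 1: lower bound. Let $D=\lceil4\ln N\rceil$, $L^2=D/(10C_0)$ and $a=L/D^2$. By Markov's inequality and Taylor's formula, $|f(a)|\le e^2\max_{[-L,0]}|f|$ for polynomials of degree at most $D$. Hence $f(a)=\int f\,d\pi$ for a signed measure $\pi$ on $[-L,0]$ of total variation at most $e^2$.

Normalize $\pi_+$ and $\delta_a+\pi_-$, and draw the $g_j$ independently from one or the other. These laws have the same first $D$ moments. The basis dual to the $a_j$ has squared norms at most $C_0$, so Lemma \ref{la5} bounds the total variation by $1/N$. The first prior satisfies $g\le0$. Under the second, with probability approaching one,
\[
\|g_+\|^2\ge Na^2/(2e^2)\asymp N/(\ln N)^3 .
\]

Step 2: upper bound. Now put $L=12\sqrt{\ln N}$ and $D=\lceil(\ln N)/10\rceil$. By adding and subtracting a simulated $N(0,V)$ vector, split $Y$ into independent $Y^{(1)},Y^{(2)}\sim N(g,2V)$. Reject if $\max_jY_j^{(1)}>L/2$. Otherwise let $I=\{j:Y^{(1)}_j\ge-L/2\}$.

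With probability approaching one, $\|Y^{(1)}-g\|_\infty\le L/2$. Condition on such a $Y^{(1)}$. A true null has not been rejected. If there has been no rejection, then $|g_j|\le L$ on $I$, and $I$ contains every $j$ with $g_j>0$.

Let $f(u)=\mathsf T_D(1+2u/L)$, where $\mathsf T_D$ is the Chebyshev polynomial. Then $|f|\le1$ on $[-L,0]$. All derivatives of $\mathsf T_D$ at $1$ are nonnegative, and $\mathsf T_D''(1)=D^2(D^2-1)/3$. Thus $f(u)\ge D^4u^2/(2L^2)$ for $u\ge0$.

Let $\psi$ be the polynomial with $E\psi(N(u,2))=f(u)$. Reject if
\[
S=\sum_{j\in I}\psi(Y_j^{(2)})>2N .
\]
Under the null, $ES\le N$. If $\|g_+\|^2\ge8NL^2/D^4\asymp N/(\ln N)^3$, then $ES\ge3N$.

It remains to bound the variance. We have $|\mathsf T_D|\le11^D$ on the complex disc of radius 5. Cauchy's estimate gives $|f^{(i)}(u)|\le i!\,11^DL^{-i}$ for $|u|\le L$. The Hermite expansion then yields
\[
\operatorname{Var}\psi(Y_j^{(2)})=\sum_{i=1}^D\frac{2^if^{(i)}(g_j)^2}{i!}\le121^D\sum_{i\ge1}(2D/L^2)^i\le C\sqrt N .
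\]
Covariances of the $i$th Hermite terms are given by the $i$th entrywise power of $V$. By Schur's product inequality, this matrix has norm at most $C_0$. Therefore $\operatorname{Var}S\le CC_0N^{3/2}=o(N^2)$, and both errors tend to zero. {\bf Q.E.D.}

\medskip
{\bf Proof of Theorem \ref{t3}(ii)}. Fix $N$ and take $p=N+1$, so that any unit vectors $a_j\in\R^N$ can be realized. For $t>0$, let $b=0$ and let $a_j$ be the unit vector along
\[
(-1)^j\big(1,\ tj,\ \dots,\ (tj)^{N-1}\big)' .
\]
These vectors are independent. We show that a sufficiently small $t$ works.

Step 1. Let $P_k$ be the projection onto the first $k$ coordinates. Vandermonde minors are nonzero, so the projection onto the span of any $k$ of the $a_j$ converges to $P_k$ as $t\to0$.

Next, $\sum_j\binom{N-1}{j-1}(-1)^jj^i=0$ for $0\le i\le N-2$. At $t=1$, the first $N-1$ coordinates of the generators therefore positively span $\R^{N-1}$. Rescaling shows that, for each $i<N$ and each sign, $\cC$ contains a vector $\pm e_i+O(t^{N-i})e_N$. Fatou's lemma gives $\liminf_{t\to0}d\ge N-1>N/2$.

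Step 2. Let $r(y)=y-\Pi_{\cK}y=\Pi_{\cC}y$. Almost everywhere, its Jacobian is the projection onto the span of a subset of the $a_j$. With an independent standard normal $\tilde G$, define
\[
S(Z)=\|r(Z)\|^2-E[\tilde G'r(Z+\tilde G)\mid Z].
\]
By Stein's identity, the last term is an average divergence of $r$, and lies in $[0,N]$. Reject if $S>10\sqrt N$.

We claim that for small $t$, both error probabilities are at most $1/4$ against $\dist^2(x,\cK)\ge C\sqrt N$. Otherwise there are $t_n\to0$ and null or alternative points $x_n$ with error probability above $1/4$. The distances $\dist(x_n,\cK_n)$ are bounded, because power tends to one as the distance grows. Along a subsequence, $\cK_n-x_n$ converges to a nonempty closed convex set $\cK_\infty$, and $r_n(x_n+\cdot)$ converges locally uniformly to $r_\infty(y)=y-\Pi_{\cK_\infty}y$.

The Jacobians converge weakly. By Step 1, the Jacobian of $r_\infty$ lies almost everywhere in the convex hull of $P_0,\dots,P_N$. It is thus diagonal with nonincreasing entries. Diagonality implies that $\cK_\infty$ is a product of intervals $I_i$, and the $i$th entry is then $1\{y_i\notin I_i\}$. Monotonicity implies that, for some $k$, $I_i$ is a point when $i<k$ and is $\R$ when $i>k$.

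The limiting statistic is therefore $\|r_\infty(G)\|^2$ minus a number in $[k-1,k]$. Let $\rho=\dist(0,\cK_\infty)$. If $\rho=0$, the statistic is at most $\chi^2_k-k+1$. In general, $\|r_\infty(G)\|^2$ has mean at least $k-1+\rho^2$ by Jensen's inequality, and variance at most $8(N+\rho^2)$ by the Gaussian Poincar\'e inequality. For large universal $C$, Chebyshev's inequality bounds the limiting error probabilities by $1/8$ in both cases. This is a contradiction. {\bf Q.E.D.}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amelunxen, D., M. Lotz, M. McCoy and J. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3.

Andrews, D. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78.

Bajeux-Besnainou, I., R. Belhaj, D. Maillard and R. Portait (2011). Portfolio optimization under tracking error and weights constraints. \emph{Journal of Financial Research} 34.

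Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics} 12.

Bourgain, J. and L. Tzafriri (1987). Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel Journal of Mathematics} 57.

Cai, T. and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

Caner, M. and Q. Fan (2024). Portfolio analysis in high dimensions with TE and weight constraints. arXiv preprint.

Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Review of Economic Studies} 86.

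de Roon, F., T. Nijman and B. Werker (2001). Testing for mean-variance spanning with short sales constraints and transaction costs: the case of emerging markets. \emph{Journal of Finance} 56.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Mathematics} 1317.

Jorion, P. (2003). Portfolio optimization with tracking-error constraints. \emph{Financial Analysts Journal} 59.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics} 30.

Kud\^o, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika} 50.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

Meyer, M. and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics} 28.

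Muirhead, R. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

Perlman, M. (1969). One-sided testing problems in multivariate analysis. \emph{Annals of Mathematical Statistics} 40.

Roll, R. (1992). A mean/variance analysis of tracking error. \emph{Journal of Portfolio Management} 18.

Wei, Y., M. Wainwright and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Annals of Statistics} 47.

Wolak, F. (1989). Testing inequality constraints in linear econometric models. \emph{Journal of Econometrics} 41.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47.

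Yang, H. and M. Yuan (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

\endgroup
\end{document}
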